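\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\MISE}{\mathrm{MISE}}
\newcommand{\ISB}{\mathrm{ISB}}
\newcommand{\IV}{\mathrm{IV}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}

\title{Optimal bandwidth limits and first-order efficiency\\
in smooth distribution function estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The optimal bandwidth of the kernel distribution function estimator is shown to converge
to the largest zero-bias bandwidth for every distribution with finite mean, whatever gaps the
Fourier transforms involved may have. The resulting first-order gain over the empirical estimator
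is never the best that the zeros of the characteristic function allow. We find the best gain, and
show that for band-limited distributions with unknown cut-off it can be approached arbitrarily
closely, but not attained.
\end{abstract}

\section{Introduction}

Smoothing the empirical distribution function with a kernel is an idea that goes back to Tiago de
Oliveira (1963), Nadaraya (1964) and Watson and Leadbetter (1964). For independent observations
$X_1,\dots,X_n$ from a distribution function $F$, it leads to
$$F_{nh}(x)=n^{-1}\sum_{j=1}^nK\big((x-X_j)/h\big),$$
where $K$ is the primitive of a kernel $k$ and $h>0$ is a bandwidth. For $h=0$ we let $F_{nh}$ be
the empirical distribution function $F_n$. The risk of an estimator $\hat F_n$ will be its mean
integrated squared error,
$$R_n(\hat F_n,F)=\E_F\int\{\hat F_n(x)-F(x)\}^2dx.$$
We write $\MISE(h)=R_n(F_{nh},F)$ and let $h_{0n}$ be any minimizer of this function over
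$h\geq0$.

For the usual kernels $h_{0n}\to0$ (Tenreiro, 2006), and smoothing only changes the second-order
term of the risk (Azzalini, 1981; Jones, 1990). The situation is different when the Fourier
transform of $k$ is flat at the origin and $F$ is band-limited, meaning that its characteristic
function has bounded support. In that case Berg and Politis (2009) noted a first-order gain in
pointwise error. Chac\'on, Monfort and Tenreiro (2014) found the gain in MISE and proved that
$h_{0n}$ has a positive limit. Their theorem excludes gaps in the support of the characteristic
function and in the flat part of the kernel transform. When both kinds of gap are present they
obtain only an interval containing the limit points of $h_{0n}$. The corresponding limit theorem
for densities (Chac\'on, Montanero, Nogales and P\'erez, 2007) is restricted in a similar way.

These works do not say whether the gain from kernel smoothing is the largest possible. For
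band-limited densities, Ibragimov and Khasminskii (1982) computed the global minimax constant, and
estimators of sinc type attain it; see also Davis (1977) and Glad, Hjort and Ushakov (2007). A
nonlinear alternative, based on maximum likelihood, was proposed by Agarwal, Chen and Sarma (2015).

In Section \ref{sec:main} we first remove the restrictions from the theorem of Chac\'on et al.\
(2014). We prove that $h_{0n}$ always converges, identify its limit, and add a rate of convergence
and the second-order term of the minimal MISE. We then determine the best first-order constant
available to any estimator when the characteristic function is known to vanish on an arbitrary
closed set. It is strictly better than the kernel constant, and it has a closed form in the
band-limited case. Finally, we give a fully data-driven estimator that improves at first order on
the sinc estimator with optimal bandwidth at every band-limited distribution, and we show where
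such adaptation has to stop. Section \ref{sec:ex} contains examples and Section \ref{sec:proofs}
the proofs.

\section{Main results}\label{sec:main}

All distributions below have a finite mean, but they need not have a density. The characteristic
function of $F$ is $\varphi_F$, and $\|\cdot\|_1$ and $\|\cdot\|$ are the norms of
$L^1(\mathbb R)$ and $L^2(\mathbb R)$.

We assume throughout that $K$ is real, that $K-I_{[0,\infty)}$ is square integrable, and that its
Fourier transform is $\{1-\varphi_k(t)\}/(it)$ for a bounded function $\varphi_k$ which vanishes at
infinity and satisfies
\begin{equation}\label{K}
\int_0^\infty t^{-2}\big|1-|\varphi_k(t)|^2\big|\,dt<\infty.
\end{equation}
Every integrable kernel with $\int k=1$ and $\int|yk(y)|dy<\infty$ qualifies, with
$\varphi_k(t)=\int e^{ity}k(y)dy$, because
$1-|\varphi_k(t)|^2=\iint\{1-\cos t(y-z)\}k(y)k(z)\,dy\,dz$. So do the sinc kernel, with
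$\varphi_k=I_{[-1,1]}$, and the trapezoidal kernel, with $\varphi_k(t)=\min\{1,(2-|t|)_+\}$,
although neither has a finite first absolute moment.

If $\varphi_n$ is the empirical characteristic function, the Fourier transform of $F_{nh}-F$ is
$\{\varphi_F(t)-\varphi_k(th)\varphi_n(t)\}/(it)$. Parseval's identity then splits $\MISE(h)$ into
the integrated variance and squared bias (Abdous, 1993; Chac\'on et al., 2014),
\begin{equation}\label{IVISB}
\begin{aligned}
\IV(h)&=(n\pi)^{-1}\int_0^\infty t^{-2}|\varphi_k(th)|^2\{1-|\varphi_F(t)|^2\}dt,\\
\ISB(h)&=\pi^{-1}\int_0^\infty t^{-2}|1-\varphi_k(th)|^2|\varphi_F(t)|^2dt,
\end{aligned}
\end{equation}
with $\varphi_k(0)=1$. In particular, $n\MISE(0)$ equals
$$\psi(F)=\int F(1-F)=\pi^{-1}\int_0^\infty t^{-2}\{1-|\varphi_F(t)|^2\}dt.$$
We define $\psi(K)$ by the last expression, with $\varphi_k$ in place of $\varphi_F$.

\subsection{Limit and rate of the optimal bandwidth sequence}

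Let $N_F=\{t>0:\varphi_F(t)=0\}$, and let $E_k$ be the set of points of $[0,\infty)$ having no
neighbourhood on which $\varphi_k=1$ almost everywhere. Earlier results are stated through the
four constants
\begin{align*}
C_F&=\sup\{r:\varphi_F\neq0\text{ a.e.\ on }[0,r]\},&D_F&=\sup\{t:\varphi_F(t)\neq0\},\\
S_k&=\min E_k,&T_k&=\inf\{r\geq0:\varphi_k\neq1\text{ a.e.\ on }[r,\infty)\}.
\end{align*}
Namely, for $F$ with a density and $\psi(K)>0$, Theorem 2 of Chac\'on et al.\ (2014) gives
$h_{0n}\to S_k/D_F$ if $C_F=D_F$ and $S_k=T_k$. In general, their Lemma 2 places the limit points
of $h_{0n}$ in
\begin{equation}\label{old}
\big[\,S_k/D_F,\ \min\{S_k/C_F,T_k/D_F\}\,\big].
\end{equation}
The limit in fact always exists, and it depends on the sets $N_F$ and $E_k$ themselves.

\begin{theorem}\label{thm:limit}
Let $\psi(K)>0$. Then $\MISE$ has a minimizer for each $n$, and the largest zero of $\ISB$ is
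$$h_*=\max\big(\{0\}\cup\{h>0:E_k\subset hN_F\}\big).$$
For every choice of minimizers,
$$h_{0n}\to h_*\qquad\text{and}\qquad n\MISE(h_{0n})\to\psi(F)-\psi(K)h_*.$$
If in addition $h_*>0$ and $\ISB(h_*+\delta)\sim b\delta^\gamma$ as $\delta\downarrow0$, with
$b>0$, then $\gamma\geq2$ and, for $\delta_n=\{\psi(K)/(\gamma bn)\}^{1/(\gamma-1)}$,
$$h_{0n}-h_*\sim\delta_n,\qquad
n\MISE(h_{0n})=\psi(F)-\psi(K)\{h_*+(1-\gamma^{-1})\delta_n\}+o(\delta_n).$$
\end{theorem}

\begin{remark}
Always $h_*\geq S_k/D_F$. Equality holds if $S_k=T_k$, for then $E_k=[S_k,\infty)$. It also holds
if $C_F=D_F$, because $E_k$ has positive measure in each neighbourhood of $S_k$. Thus Theorem
\ref{thm:limit} contains Theorems 2 and 3 of Chac\'on et al.\ (2014). In general $h_*$ is not a
function of the four constants (see Example 2). Still, since $E_k$ contains a half-line and
$0\notin N_F$, there is a first-order gain exactly when $S_k>0$ and $D_F<\infty$.
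\end{remark}

\begin{remark}\label{rem:rate}
Suppose that $h_*=S_k/D_F>0$, and that $|\varphi_F(D_F-u)|\sim c_Fu^\mu$ and
$|1-\varphi_k(S_k+u)|\sim c_ku^\nu$ as $u\downarrow0$. Mapping $[S_k/h,D_F]$ linearly onto $[0,1]$
in (\ref{IVISB}) shows that the last part of the theorem applies with
$$\gamma=2\mu+2\nu+1,\qquad
b=\pi^{-1}c_F^2c_k^2D_F^{\gamma-2}h_*^{-2\mu-1}\int_0^1(1-v)^{2\mu}v^{2\nu}dv.$$
\end{remark}

\begin{remark}\label{rem:WL}
Following Watson and Leadbetter (1963) and Abdous (1993), one may minimize the integrand of
$\IV+\ISB$ over the value of $\varphi_k(th)$. The minimum is
$\pi^{-1}t^{-2}|\varphi_F|^2(1-|\varphi_F|^2)/\{1+(n-1)|\varphi_F|^2\}$. By Fatou's lemma, any
nonrandom kernels and bandwidths, even if they depend on $n$ and $F$, satisfy
\begin{equation}\label{WL}
\liminf_{n\to\infty}n\MISE\geq\psi(F)-\pi^{-1}\int_{N_F}t^{-2}dt.
\end{equation}
\end{remark}

\subsection{The best first-order improvement}

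The gain in Theorem \ref{thm:limit} comes from the zeros of $\varphi_F$, so it is natural to ask
how much these zeros are worth. Fix a nonempty closed subset $N$ of $\mathbb R$ contained in
$(0,\infty)$, and let $\cF(N)$ be the class of distributions whose characteristic function vanishes
on $N$. Put $e_t(y)=e^{ity}$. For $F\in\cF(N)$, let $\cH$ be the closed span of
$\{e_t:|t|\in N\}$ in $L^2(F)$, and let $q(t)$ be the squared norm of the orthogonal projection of
$e_t$ on $\cH$. Define
$$V_N(F)=\psi(F)-\pi^{-1}\int_0^\infty t^{-2}q(t)\,dt.$$

To attain this constant, take a sequence $(t_j)$ of points of $N$ that is dense in $N$, with
repetitions allowed. Let $m=\lceil n^{1/5}\rceil$ and
$$U_i=(\cos t_1X_i,\sin t_1X_i,\dots,\cos t_mX_i,\sin t_mX_i)^\top.$$
Split $\{1,\dots,n\}$ into sets $J_1,J_2$ whose sizes $n_1,n_2$ differ by at most one, and let
$F_{n,r}$ be the empirical distribution function of the observations in $J_r$. Set
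\begin{align}
\hat\beta_r(x)&=\Big(\frac1{n_r}\sum_{i\in J_r}U_iU_i^\top+\frac1m\,\mathrm{Id}\Big)^{-1}
\frac1{n_r}\sum_{i\in J_r}U_i\{I_{(-\infty,x]}(X_i)-F_{n,r}(x)\},\notag\\
\tilde F_n(x)&=F_n(x)-\frac1n\sum_{i\in J_1}\hat\beta_2(x)^\top U_i
-\frac1n\sum_{i\in J_2}\hat\beta_1(x)^\top U_i.\label{est}
\end{align}
The ingredients of this construction are known. Projection on moment restrictions is classical
(Koshevnik and Levit, 1976; Qin and Lawless, 1994). Carrasco and Florens (2000) regularized a
continuum of restrictions, Portier and Segers (2019) studied a growing number of control variates,
and Avramidis and Wilson (1993) removed their bias by sample splitting.

\begin{theorem}\label{thm:best}
Let $F\in\cF(N)$ and $\cU_\varepsilon=\{G\in\cF(N):\|G-F\|_1\leq\varepsilon\}$.
\begin{enumerate}
\item[(a)] The estimator $\tilde F_n$ is unbiased on $\cF(N)$, and
$$\lim_{n\to\infty}nR_n(\tilde F_n,F)
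=\lim_{\varepsilon\to0}\limsup_{n\to\infty}\sup_{G\in\cU_\varepsilon}nR_n(\tilde F_n,G)=V_N(F).$$
\item[(b)] If $F$ has finite variance, or if $N$ is a half-line, then for every $\varepsilon>0$
$$\liminf_{n\to\infty}\inf_{\hat F_n}\sup_{G\in\cU_\varepsilon}nR_n(\hat F_n,G)\geq V_N(F),$$
where the infimum is over all estimators.
\item[(c)] The strict inequality $V_N(F)<\psi(F)-\pi^{-1}\int_Nt^{-2}dt$ holds.
\end{enumerate}
\end{theorem}

\begin{remark}
With $N=N_F$, part (c) and (\ref{WL}) show that every kernel estimator with nonrandom kernel and
bandwidth is inefficient at first order. Moreover, a single known zero of $\varphi_F$ is enough for
a first-order gain over $F_n$, whereas a fixed kernel needs a whole half-line of zeros.
\end{remark}

For $N=[M,\infty)$ we write $\cF_M$ and $V_M$. Thus $\cF_M=\{F:D_F\leq M\}$ is the class on which
Chac\'on et al.\ (2014, Remark 3) obtained the constant $\psi(F)-\psi(K)S_k/M$. Since
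$\psi(K)S_k\leq1/\pi$, the best value of that constant is $\psi(F)-1/(\pi M)$, given by the sinc
kernel.

On this class, finding $q(t)$ amounts to a prediction problem for a stationary process, which is
solved by the classical spectral factorization. Let $H^2$ be the Hardy space of functions
\begin{equation}\label{Aa}
A(x)=(2\pi)^{-1/2}\int_0^\infty e^{isx}a(s)\,ds,\qquad a\in L^2(0,\infty).
\end{equation}
A function $A\in H^2$ is outer if and only if $\{e_tA:t\geq0\}$ spans a dense subspace of $H^2$.
We use two further standard facts (Dym and McKean, 1976, Chapter 2). First, every nonzero
$A\in H^2$ satisfies $\int(1+x^2)^{-1}\log|A(x)|dx>-\infty$. Second, a density $f$ with
$\int(1+x^2)^{-1}\log f(x)dx>-\infty$ equals $|A|^2$ for an outer $A\in H^2$, unique up to a
constant of modulus one.

\begin{theorem}\label{thm:band}
Every $F\in\cF_M$ has a density $f=|A|^2$ with $A$ outer. For the function $a$ in {\rm(\ref{Aa})},
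$|a|^2$ is a probability density on $[0,D_F]$, and
$$V_M(F)=\psi(F)-\frac1\pi\int_0^{D_F}\frac{|a(s)|^2}{M-s}\,ds
<\psi(F)-\frac1{\pi\big(M-\pi\int f^2\big)},$$
where $0<\pi\int f^2<D_F$.
\end{theorem}

\begin{remark}
The estimator $\tilde F_n$ is a step function. On $\cF_M$ it can be convolved with the sinc kernel
of bandwidth $1/M$. This acts on $\tilde F_n-F$ as an orthogonal projection, so it gives a smooth
estimator whose risk is no larger.
\end{remark}

\subsection{Data-driven estimators}

Suppose now that $F$ is band-limited but no bound on $D_F$ is known. As in Chiu (1991) and Politis
(2003), we locate $D_F$ by thresholding an empirical characteristic function. We then overshoot it
on purpose, by an amount taken from Theorem \ref{thm:band}.

Let $n\geq4$ and $\ell=\lfloor\sqrt n\rfloor$. Let $\hat\varphi$ be the empirical characteristic
function of $X_1,\dots,X_\ell$, and let $\Gamma=\{j/\ell:j=0,\dots,\ell^2\}$. For a fixed
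$\varepsilon\in(0,1]$, put
$$\hat D=\max\{t\in\Gamma:|\hat\varphi(t)|>\ell^{-1/4}\},\qquad
\hat M=\hat D+\frac\varepsilon\ell\sum_{t\in\Gamma,\ t\leq\hat D}|\hat\varphi(t)|^2.$$
Let $\tilde F_n^\varepsilon$ be the estimator (\ref{est}) computed from the other $n-\ell$
observations with $t_j=\hat Mr_j$, where $(r_j)$ is a fixed enumeration of the rationals in
$[1,\infty)$.

\begin{theorem}\label{thm:adapt}
For every $F$ with $D_F<\infty$, and with $M_\varepsilon=D_F+\varepsilon\pi\int f^2$,
$$\limsup_{n\to\infty}nR_n(\tilde F_n^\varepsilon,F)\leq V_{M_\varepsilon}(F)
<\psi(F)-\frac1{\pi D_F}.$$
Moreover, $V_{M_\varepsilon}(F)\downarrow V_{D_F}(F)$ as $\varepsilon\downarrow0$.
\end{theorem}

\begin{remark}
Hence, at every band-limited distribution, $\tilde F_n^\varepsilon$ improves at first order on the
estimator that uses the unknown bandwidth $h_{0n}$ and any kernel with $S_k=T_k$. If $C_F=D_F$, it
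improves on all the estimators in Remark \ref{rem:WL}. The result is pointwise in $F$, and it makes
no claim when $D_F=\infty$.
\end{remark}

One would like to let $\varepsilon$ tend to zero with $n$, or to plug a consistent estimator of
$h_*$ into $F_{nh}$. The last result shows that neither idea works for all band-limited
distributions.

\begin{theorem}\label{thm:no}
Let $M>0$, and give $\cF_M$ the distance $\|F-G\|_1$.
\begin{enumerate}
\item[(a)] Let $S_k=T_k>0$, and let $\hat h_n$ be a bandwidth selector with
$\hat h_n\to h_*=S_k/D_F$ in probability under every $F\in\cF_M$. Then
$\limsup_nnR_n(F_{n\hat h_n},F)=\infty$ for all $F$ in a dense $G_\delta$ subset of $\cF_M$.
\item[(b)] No sequence of estimators satisfies $\limsup_nnR_n(\hat F_n,F)\leq V_{D_F}(F)$ for all
$F\in\cF_M$.
\end{enumerate}
\end{theorem}

\section{Numerical examples}\label{sec:ex}

The constants in the preceding theorems can be computed exactly in the following three cases.

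\subsection{Example 1}

Chac\'on et al.\ (2014) considered the Jackson--de la Vall\'ee Poussin density
$$f_0(x)=\frac3{4\pi}\Big(\frac{\sin(x/2)}{x/2}\Big)^4.$$
Its characteristic function is positive on $[0,2)$, equals $(2-t)^3/4$ on $[1,2]$ and vanishes
beyond $2$. They found $\psi(F)=(96\log2-43)/(8\pi)$, and $\psi(K)=1/\pi$ and $(4\log2-2)/\pi$ for
the sinc and trapezoidal kernels. Remark \ref{rem:rate} sharpens their conclusion $h_{0n}\to1/2$ to
$$h_{0n}-\tfrac12\sim(256n)^{-1/6}\qquad\text{and}\qquad
h_{0n}-\tfrac12\sim\Big\{\frac{7(4\log2-2)}{256n}\Big\}^{1/8},$$
respectively.

The functions $1-e^{iz}$ and $-iz$ have positive real part in the upper half-plane, so they are
outer. Hence $A(x)$ is a multiple of $\{(e^{ix}-1)/(ix)\}^2$, and
$|a(s)|^2=\frac32(1-|s-1|)^2$ on $[0,2]$. Theorem \ref{thm:band} gives
$$\psi(F)-V_2(F)=(6\log2-3)/\pi,$$
which is about $2.3$ times the gain $1/(2\pi)$ of the sinc kernel. The limiting risk relative to
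$F_n$ is $0.87$ for the trapezoidal kernel, $0.83$ for the sinc kernel and $0.61$ for $\tilde F_n$.

\subsection{Example 2}

The characteristic function of the density $f_0(x)(1+\cos10x)$ is nonzero, for $t\geq0$, exactly on
$[0,2)\cup(8,12)$. Given $r\in[1/2,3/2]$, choose an even, smooth, compactly supported $\varphi_k$
with values in $[0,1]$ which equals one, for $t\geq0$, exactly on $[0,3]\cup[8r,12r]\cup[20,21]$.

For all $r$ we have $(C_F,D_F,S_k,T_k)=(2,12,3,21)$, so (\ref{old}) is the interval $[1/4,3/2]$.
The bias vanishes if and only if $2h\leq3$ and $[8h,12h]$ lies in one of the three flat pieces, that
is, for $h\in[0,1/4]\cup\{r\}$. Therefore $h_{0n}\to r$. The limit is an isolated zero-bias
bandwidth, and it cannot be read from the four constants.

\subsection{Example 3}

Let $F$ be the symmetric triangular distribution on $[0,2]$, for which $\psi(F)=7/30$, and let
$N=N_F=\{2\pi,4\pi,\dots\}$. By (\ref{WL}), no kernel gives a first-order gain. The class $\cF(N)$
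consists of the distributions with uniform fractional part, and $\cH$ is the space of centred
functions of the fractional part. Given that the fractional part is $u$, an observation equals $u$
or $u+1$ with probabilities $u$ and $1-u$. Lemma \ref{lem:repr} below then yields
$V_N(F)=\int_0^1u(1-u)du=1/6$, so the optimal risk relative to $F_n$ is $5/7$.

\section{Proofs}\label{sec:proofs}

The point of the first proof is that the linear expression for the MISE, obtained by Chac\'on et
al.\ (2014) on $[0,S_k/D_F]$, holds at every zero of the bias.

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Substituting $s=th$ in (\ref{IVISB}) gives
\begin{equation}\label{exact}
n\MISE(h)=\psi(F)-\psi(K)h+\rho(h)+n\ISB(h),
\end{equation}
where $\rho(0)=\ISB(0)=0$ and, for $h>0$,
\begin{align*}
\rho(h)&=\frac h\pi\int_{E_k}s^{-2}\{1-|\varphi_k(s)|^2\}|\varphi_F(s/h)|^2ds,\\
\ISB(h)&=\frac h\pi\int_{E_k}s^{-2}|1-\varphi_k(s)|^2|\varphi_F(s/h)|^2ds.
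\end{align*}
The weights multiplying $|\varphi_F(s/h)|^2$ are integrable, by (\ref{K}) and because
$K-I_{[0,\infty)}\in L^2$. By dominated convergence, $\rho$ and $\ISB$ are continuous on
$[0,\infty)$, and $\ISB(h)/h$ has a positive limit as $h\to\infty$. So minimizers exist, and the
set $\mathcal Z$ of zeros of $\ISB$ is compact. (If $F$ has a density, then $\rho(h)$ and $\ISB(h)$
are $o(h)$ as $h\to0$ by the Riemann--Lebesgue lemma, so all minimizers are positive.)

A bandwidth $h>0$ lies in $\mathcal Z$ if and only if $\varphi_k=1$ a.e.\ on the open set
$\{s:\varphi_F(s/h)\neq0\}$, that is, if and only if $E_k\subset hN_F$. This identifies
$h_*=\max\mathcal Z$ and shows that $\rho=0$ on $\mathcal Z$.

Since $n\ISB(h_{0n})\leq n\MISE(0)=\psi(F)$, the sequence $h_{0n}$ is bounded and each limit point
$\bar h$ belongs to $\mathcal Z$. Comparing $h_{0n}$ with $h_*$ in (\ref{exact}),
\begin{equation}\label{comp}
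0\leq n\ISB(h_{0n})\leq\psi(K)(h_{0n}-h_*)-\rho(h_{0n}).
\end{equation}
As $\rho(\bar h)=0$ and $\psi(K)>0$, it follows that $\bar h\geq h_*$. Hence $h_{0n}\to h_*$. Now
(\ref{comp}) gives $n\ISB(h_{0n})\to0$, and (\ref{exact}) gives the limit of the risk.

Suppose that $h_*>0$, so that $D_F<\infty$. For $s\in E_k$ we have $\varphi_F(s/h_*)=0$. Also,
$\varphi_F$ is Lipschitz with constant $\E|X_1|$, and $\varphi_F(s/h)=0$ for $s\geq hD_F$.
Therefore
$$\sup_{s\in E_k}|\varphi_F(s/h)|\leq\E|X_1|\,D_F\,|h-h_*|/h_*.$$
Thus $\rho(h_*+\delta)$ and $\ISB(h_*+\delta)$ are $O(\delta^2)$, which forces $\gamma\geq2$. By
(\ref{comp}), $h_{0n}\geq h_*$ for large $n$. For any $u_n\geq0$ with $u_n\delta_n\to0$, formula
(\ref{exact}) yields
$$\frac{n\MISE(h_*+u_n\delta_n)-n\MISE(h_*)}{\psi(K)\delta_n}
=-u_n\{1+o(1)\}+\gamma^{-1}u_n^\gamma\{1+o(1)\}.$$
The value at $u_n=(h_{0n}-h_*)/\delta_n$ is at most the value at $u_n=1$. The function
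$-u+u^\gamma/\gamma$ tends to infinity with $u$ and has its only minimum on $[0,\infty)$ at $u=1$.
So $(h_{0n}-h_*)/\delta_n\to1$, and both expansions follow.
\end{proof}

Theorems \ref{thm:best} and \ref{thm:band} rest on five lemmas. For $F\in\cF(N)$, let $\cT$ be the
space of real functions in $L^2(F)$ orthogonal to $\cH$ and to the constants. Let $v(x)$ be the
squared distance in $L^2(F)$ from $I_{(-\infty,x]}-F(x)$ to $\cH$.

\begin{lemma}\label{lem:repr}
If $(s_j)$ is an orthonormal basis of $\cT$ and $P_j(x)=\int_{(-\infty,x]}s_j\,dF$, then
$$V_N(F)=\sum_j\|P_j\|^2=\int v(x)\,dx.$$
\end{lemma}

\begin{proof}
The space $\cH$ is closed under conjugation and orthogonal to the constants, so
$L^2(F)=\mathbb C\oplus\cH\oplus(\cT+i\cT)$. Consequently
$$v(x)=\sum_jP_j(x)^2,\qquad\sum_j\Big|\int e_ts_j\,dF\Big|^2=1-|\varphi_F(t)|^2-q(t).$$
Each $P_j$ is square integrable, since $v\leq F(1-F)$, and its distributional derivative is
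$s_j\,dF$. Hence $\|P_j\|^2=\pi^{-1}\int_0^\infty t^{-2}|\int e_ts_j\,dF|^2dt$. It remains to sum
over $j$.
\end{proof}

In the next two lemmas the sample has distribution $G$. Put
$\xi_i(x)=I_{(-\infty,x]}(X_i)-G(x)$, $\Sigma=\E U_1U_1^\top$ and $c(x)=\E U_1\xi_1(x)$. The vector
$\beta(x)=(\Sigma+m^{-1}\mathrm{Id})^{-1}c(x)$ minimizes
\begin{equation}\label{ridge}
z\mapsto\E\{\xi_1(x)-z^\top U_1\}^2+|z|^2/m.
\end{equation}
Let $w_n(x)=\E\{\xi_1(x)-\beta(x)^\top U_1\}^2$.

\begin{lemma}\label{lem:oracle}
Let $n\geq2$. For arbitrary $t_1,\dots,t_m$ we have $R_n(\tilde F_n,G)\leq4m^4\psi(G)$. If they are
zeros of $\varphi_G$, then $\tilde F_n$ is unbiased and
$$\Big|\{nR_n(\tilde F_n,G)\}^{1/2}-\Big(\int w_n\Big)^{1/2}\Big|\leq11m^2\{\psi(G)/n\}^{1/2}.$$
\end{lemma}

\begin{proof}
Fix $x$, drop it from the notation, and let $\sigma^2=G(x)\{1-G(x)\}$. Since $|U_i|^2=m$, the
Cauchy--Schwarz inequality gives $(\hat\beta_r^\top U_i)^2\leq m^4F_{n,r}(1-F_{n,r})$. Thus
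$\E(\tilde F_n-F_n)^2\leq m^4\sigma^2$, and the first claim follows.

If the $t_j$ are zeros of $\varphi_G$, then $\E U_i=0$. Unbiasedness follows from the independence
of the two subsamples. Write
$$\tilde F_n-G=\frac1n\sum_{i=1}^n(\xi_i-\beta^\top U_i)-\Delta_1-\Delta_2,\qquad
\Delta_r=\frac1n\sum_{i\notin J_r}(\hat\beta_r-\beta)^\top U_i.$$
The first term has second moment $w_n/n$. Conditioning on the observations in $J_r$ gives
$n\E\Delta_r^2\leq m\E|\hat\beta_r-\beta|^2$. With bars denoting averages over $J_r$,
$$\big(\overline{UU^\top}+m^{-1}\mathrm{Id}\big)(\hat\beta_r-\beta)
=\big(\overline{U\xi}-c\big)-\bar U\bar\xi-\big(\overline{UU^\top}-\Sigma\big)\beta.$$
We have $\beta^\top\Sigma\beta\leq\beta^\top c\leq\sigma(\beta^\top\Sigma\beta)^{1/2}$, so
$\beta^\top\Sigma\beta\leq\sigma^2$. Using also $|\bar U|^2\leq m$, each of the three terms on the
right has mean squared norm at most $m\sigma^2/n_r\leq3m\sigma^2/n$. The matrix on the left has an
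inverse of norm at most $m$. Hence $(n\E\Delta_r^2)^{1/2}\leq3\sqrt3\,m^2\sigma n^{-1/2}$.
Integrate over $x$ and apply Minkowski's inequality, noting that $6\sqrt3<11$.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $F\in\cF(N)$ and $\|G_n-F\|_1\to0$. Suppose that $\tilde F_n$ is built from zeros
$t_{n1},\dots,t_{nm}$ of $\varphi_{G_n}$, where $t_{nj}\to t_j$ for each $j$. Then
$\limsup_nnR_n(\tilde F_n,G_n)\leq V_N(F)$. Moreover, $V_N$ is upper semicontinuous on $\cF(N)$.
\end{lemma}

\begin{proof}
Take $G=G_n$ above. Note that $G_n\to F$ weakly and $\psi(G_n)\to\psi(F)$. The choice $z=0$ in
(\ref{ridge}) gives $w_n\leq G_n(1-G_n)$. Next let $z$ be a fixed vector, padded with zeros. At a
continuity point $x$ of $F$, the value of (\ref{ridge}) converges to
$\int\{I_{(-\infty,x]}-F(x)-p\}^2dF$, where $p$ is the trigonometric polynomial with coefficients
$z$ and frequencies $t_j$. Such polynomials are dense among the real elements of $\cH$, so
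$\limsup_nw_n(x)\leq v(x)$.

Fatou's lemma, applied to $G_n(1-G_n)-w_n$, now gives $\limsup_n\int w_n\leq V_N(F)$. The first
claim follows from Lemma \ref{lem:oracle}, because $m^2n^{-1/2}\to0$. For the second, take
$G_n\in\cF(N)$ and $t_{nj}=t_j$. Then $V_N(G_n)\leq\int w_n$ by Lemma \ref{lem:repr}.
\end{proof}

For the lower bound, the difficulty is that elements of $\cT$ may be unbounded, and truncating them
would destroy the restrictions defining $\cF(N)$. We smooth them instead, and add a small
band-limited component to $F$ to keep the perturbed densities positive. Let
$\cT_1=\{s\in\cT:\int|ys(y)|dF(y)<\infty\}$.

\begin{lemma}\label{lem:lower}
Suppose that $\cT_1$ is dense in $\cT$. For each $\varepsilon>0$ there is a probability measure
$\Lambda$ on $\cU_\varepsilon$, not depending on $n$, such that
$$\liminf_{n\to\infty}\inf_{\hat F_n}\int nR_n(\hat F_n,G)\,d\Lambda(G)\geq V_N(F)-\varepsilon.$$
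\end{lemma}

\begin{proof}
We may assume that $\cT\neq\{0\}$. By the Gram--Schmidt process and Lemma \ref{lem:repr}, there
are orthonormal $s_1,\dots,s_d\in\cT_1$ with $\sum_{j\leq d}\|P_j\|^2>V_N(F)-\varepsilon$.

Let $\kappa$ be a continuous, strictly positive density with finite mean whose characteristic
function vanishes on $N$. Since $\min N>0$, a dilation of the density $f_0$ of Example 1, convolved
with a normal density, will do. Let $g^*$ be the density proportional to
$$\int\kappa(x-y)\sum_{j\leq d}|s_j(y)|\,dF(y).$$
It has a finite mean because $s_j\in\cT_1$, so its distribution is in $\cF(N)$.

For $\eta\in(0,1)$, let $u_\eta$ be the uniform density on $[-\eta,\eta]$ and put
$$f_\eta(x)=\int u_\eta(x-y)\,dF(y),\qquad p_j(x)=\int u_\eta(x-y)s_j(y)\,dF(y).$$
The Fourier transform of $p_j$ vanishes on $N\cup\{0\}$. As $u_\eta/\kappa$ is bounded, so is
$p_j/g^*$. Choose $\tau>0$ such that $|\sum_j\theta_jp_j|\leq\eta g^*/2$ for all
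$\theta\in[-\tau,\tau]^d$. Then
$$g_\theta=(1-\eta)f_\eta+\eta g^*+\sum_{j\leq d}\theta_jp_j$$
is a positive density whose distribution $G_\theta$ belongs to $\cF(N)$. It is a mixture of
$f_\eta$ and, with weight $\eta$, a density bounded by $3g^*/2$. Since $g^*$ does not depend on
$\eta$, we get $\sup_\theta\|G_\theta-F\|_1=O(\eta)$.

The scores $p_j/g_\theta$ are bounded. For $z\in\mathbb R^d$, the Cauchy--Schwarz inequality gives
$$\Big\{\sum_jz_jp_j(x)\Big\}^2\leq f_\eta(x)\int u_\eta(x-y)\Big\{\sum_jz_js_j(y)\Big\}^2dF(y).$$
Hence the Fisher information matrix of $g_\theta$ is at most $(1-\eta)^{-1}\mathrm{Id}$.

We finish with the van Trees argument (see Gill and Levit, 1995). Give $\theta$ the density
$\lambda(\theta)=\prod_j\tau^{-1}\cos^2\{\pi\theta_j/(2\tau)\}$, and let
$Z=\nabla_\theta\log\{\lambda(\theta)\prod_ig_\theta(X_i)\}$. Under the joint law of $\theta$ and
the sample,
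$$\E(z^\top Z)^2\leq\{n/(1-\eta)+\pi^2/\tau^2\}|z|^2.$$
If $\E\hat F_n(x)^2<\infty$, integration by parts in $\theta$ gives
$$\E[\{\hat F_n(x)-G_\theta(x)\}Z]=\big((u_\eta*P_j)(x)\big)_{j\leq d}.$$
Take $z$ equal to this vector, apply the Cauchy--Schwarz inequality and integrate over $x$. The
result is
$$\int nR_n(\hat F_n,G_\theta)\lambda(\theta)\,d\theta
\geq\frac{n\sum_{j\leq d}\|u_\eta*P_j\|^2}{n/(1-\eta)+\pi^2/\tau^2}.$$
Since $u_\eta*P_j\to P_j$ in $L^2$ as $\eta\to0$, the law of $G_\theta$ has the required properties
for small $\eta$.
\end{proof}

\begin{lemma}\label{lem:outer}
Let $N=[M,\infty)$ and $F\in\cF_M$. Then $F$ has a density $|A|^2$ with $A$ outer, and $a$ vanishes
outside $[0,D_F]$. For $t\geq0$,
$$q(t)=\int_{M-t}^\infty|a(s)|^2ds,\qquad|\varphi_F(t)|^2\leq\int_t^\infty|a(s)|^2ds.$$
Furthermore, $\cT_1$ is dense in $\cT$.
\end{lemma}

\begin{proof}
By Fourier inversion, $F$ has a density $f$ with $e_{D_F}f\in H^2$. The two facts quoted before
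Theorem \ref{thm:band} then provide $A$, which is nonzero a.e. Extend $a$ by zero to the negative
half-line. The map
$$(Wu)(s)=(2\pi)^{-1/2}\int e^{-isx}u(x)A(x)\,dx$$
is unitary from $L^2(F)$ onto $L^2(\mathbb R)$, and $We_t=a(\cdot-t)$. In particular $\|a\|=1$ and
$\varphi_F(t)=\int a(s-t)\overline{a(s)}\,ds$, which gives the bound on $|\varphi_F(t)|^2$.

Since $A$ is outer, for each $r$ the functions $a(\cdot-t)$ with $t\geq r$ span a dense subspace of
$L^2(r,\infty)$. For $r=D_F$ they are all orthogonal to $a$, so $a$ vanishes beyond $D_F$. Taking
$r=M$, we see that $W\cH$ is the orthogonal sum of $L^2(M,\infty)$ and a subspace of
$L^2(-\infty,0)$, the latter coming from the frequencies $t\leq-M$. For $t\geq0$, the projection of
$a(\cdot-t)$ on $W\cH$ is therefore its restriction to $(M,\infty)$. This gives $q(t)$.

The residual of this projection lies in $L^2(0,M)$, so it is a limit of smooth functions $\phi$
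with compact support in $(0,M)$. Each $u=W^{-1}\phi$ is orthogonal to $\cH$. Also $uA$ is a
Schwartz function, so
$$\int|yu(y)|\,dF(y)=\int|y|\,|uA|\,|A|\,dy<\infty.$$
Thus the centred real and imaginary parts of $u$ belong to $\cT_1$. It follows that any $s\in\cT$
orthogonal to $\cT_1$ is orthogonal to $e_t$ for all $t\geq0$, and by conjugation for all $t$.
Hence $s=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:best}]
Lemma \ref{lem:upper}, applied to arbitrary sequences $G_n\to F$ in $\cF(N)$, shows that the
iterated limit in (a) is at most $V_N(F)$. For $G=F$ we have $w_n\geq v$, so Lemma
\ref{lem:oracle} gives $\liminf_nnR_n(\tilde F_n,F)\geq V_N(F)$, as well as unbiasedness. This
proves (a).

Part (b) follows from Lemma \ref{lem:lower}, used with arbitrarily small $\varepsilon$. Its
hypothesis holds by Lemma \ref{lem:outer} if $N$ is a half-line. If $F$ has finite variance, then
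$\cT_1=\cT$ by the Cauchy--Schwarz inequality.

For (c), note that $q$ is continuous, nonnegative and equal to one on $N$. It is therefore also
positive on an interval to the left of $\min N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:band}]
By Lemma \ref{lem:outer} and Fubini's theorem,
$$\int_0^\infty t^{-2}q(t)\,dt=\int_0^{D_F}\frac{|a(s)|^2}{M-s}\,ds.$$
By the strict form of Jensen's inequality, this exceeds $1/(M-\bar s)$, where
$\bar s=\int s|a(s)|^2ds<D_F$. Integrating the bound on $|\varphi_F|^2$ in the same lemma gives
$\pi\int f^2=\int_0^\infty|\varphi_F|^2\leq\bar s$.
\end{proof}

We turn to the two results on data-driven estimators.

\begin{proof}[Proof of Theorem \ref{thm:adapt}]
Let $\Omega_n$ be the event that $|\hat\varphi-\varphi_F|\leq\ell^{-1/4}$ on $\Gamma$. Hoeffding's
inequality, applied to real and imaginary parts, gives
$\PP(\Omega_n^c)\leq4(\ell^2+1)\exp(-\ell^{1/2}/4)$.

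On $\Omega_n$ we have $\hat D\leq D_F$. For each $r<D_F$, the function $|\varphi_F|$ is bounded
away from zero on some subinterval of $(r,D_F)$, so $\hat D>r$ throughout $\Omega_n$ for large $n$.
By convergence of Riemann sums, there are nonrandom $\eta_n\to0$ such that
$|\hat M-M_\varepsilon|\leq\eta_n$ on $\Omega_n$.

If $M_n\to M_\varepsilon$ is any nonrandom sequence, then eventually $M_n>D_F$, so that all the
$M_nr_j$ are zeros of $\varphi_F$. Lemma \ref{lem:upper} applies with $G_n=F$ and
$N=[M_\varepsilon,\infty)$. Consequently, the conditional risk of $\tilde F_n^\varepsilon$ given
$X_1,\dots,X_\ell$ is at most $\{V_{M_\varepsilon}(F)+o(1)\}/(n-\ell)$, uniformly on $\Omega_n$. On
$\Omega_n^c$ it is $O(n^{4/5})$ by Lemma \ref{lem:oracle}, so this event contributes $o(1/n)$ to
the risk. This proves the first inequality.

The second follows from Theorem \ref{thm:band}, since $M_\varepsilon-\pi\int f^2\leq D_F$. The last
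assertion follows by monotone convergence in the formula for $V_M(F)$.
\end{proof}

The final proof combines Baire's theorem with a change of measure of the kind used by Brown and Low
(1996) to study superefficiency.

\begin{proof}[Proof of Theorem \ref{thm:no}]
The space $\cF_M$ is complete. Convergence in it implies pointwise convergence of the distribution
functions, of the characteristic functions and, by Fourier inversion, of the densities. By Fatou's
lemma, $G\mapsto R_n(\hat F_n,G)$ is lower semicontinuous for any estimator. Hence the sets
$$\mathcal C_L=\{G\in\cF_M:nR_n(\hat F_n,G)\leq L\text{ for all }n\geq L\},\qquad L=1,2,\dots,$$
are closed. Their union is the set where $\limsup_nnR_n<\infty$. We shall show that, for an
estimator as in (a) or (b), each $\mathcal C_L$ has empty interior. Baire's theorem then proves
(a). It also proves (b), because in that case the $\mathcal C_L$ would cover $\cF_M$.

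Suppose that $\mathcal C_L$ contains a nonempty open set $O$. Slightly dilating an element of $O$,
we find $F_0\in O$ with $D=D_{F_0}<M$. Let $\omega=M-D$. For $c>0$, $n\geq4c^2$ and $G\in\cF_D$,
define a distribution $G^{(n)}$ by
$$dG^{(n)}(y)=\big[1+cn^{-1/2}\{\cos\omega y-\Re\varphi_G(\omega)\}\big]\,dG(y).$$
Then $\|G^{(n)}-G\|_1\leq2cn^{-1/2}\int|y|\,dG(y)$, and
\begin{equation}\label{shift}
\varphi_{G^{(n)}}(t)=\tfrac12cn^{-1/2}\varphi_G(t-\omega)\qquad\text{for }t\geq D.
\end{equation}
In particular $G^{(n)}\in\cF_M$. The likelihood ratio of the sample has second moment at most
$(1+c^2/n)^n$ under $G$. So, for every event $B$,
\begin{equation}\label{change}
\PP_{G^{(n)}}(B)^2\leq e^{c^2}\,\PP_G(B).
\end{equation}
Note also that $\varphi_{F_0}(t-\omega)$ is not identically zero for $t\in[D,M]$, by the definition
of $D$.

(a) Take $G=F_0$ and $\hat F_n=F_{n\hat h_n}$. Then $G^{(n)}\in O$ for large $n$, and by
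(\ref{change}) we have $\hat h_n\to S_k/D$ in probability under $G^{(n)}$. The Fourier transform of
$\hat F_n-G^{(n)}$, multiplied by $it$, is
$$\{1-\varphi_k(t\hat h_n)\}\varphi_{G^{(n)}}(t)
-\varphi_k(t\hat h_n)\{\varphi_n(t)-\varphi_{G^{(n)}}(t)\}.$$
Keep only the frequencies $D\leq|t|\leq M$. By (\ref{shift}) and Minkowski's inequality, for large
$n$,
$$L^{1/2}\geq\tfrac c2\{\E_{G^{(n)}}Q(\hat h_n)\}^{1/2}-(\pi D)^{-1/2}\sup|\varphi_k|,$$
where $Q(h)=\pi^{-1}\int_D^Mt^{-2}|1-\varphi_k(th)|^2|\varphi_{F_0}(t-\omega)|^2dt$. The function
$Q$ is bounded, and the substitution $s=th$ shows that it is continuous for $h>0$. Also
$Q(S_k/D)>0$, because $S_k=T_k$. Letting $n\to\infty$ and then $c\to\infty$ gives a contradiction.

(b) Let $\Pi$ be the orthogonal projection of $L^2(\mathbb R)$ on the functions whose Fourier
transform vanishes on $(-D,D)$. Put $Y_n=\Pi(\hat F_n-F_0)$, with $Y_n=0$ if
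$\hat F_n-F_0\notin L^2$. For $G\in\cF_D$ we have $\Pi(G-F_0)=0$, and hence
\begin{equation}\label{pyth}
R_n(\hat F_n,G)=R_n(\hat F_n-Y_n,G)+\E_G\|Y_n\|^2.
\end{equation}
By (\ref{shift}),
$$n\|\Pi(G^{(n)}-F_0)\|^2=\frac{c^2}{4\pi}\int_D^Mt^{-2}|\varphi_G(t-\omega)|^2dt.$$
The integral is continuous in $G$ and positive at $F_0$. So we can fix $c$, and a ball
$\cU\subset O$ of $\cF_D$ centred at $F_0$, with the following property: for all large $n$ and all
$G\in\cU$, the last display is at least $(1+\sqrt{2L})^2$ and $G^{(n)}\in O$.

By Markov's inequality, $n\|\hat F_n-G^{(n)}\|^2\leq2L$ with probability at least $1/2$ under
$G^{(n)}$. On that event $n\|Y_n\|^2\geq1$. Therefore (\ref{change}) gives
$$n\E_G\|Y_n\|^2\geq\zeta:=e^{-c^2}/4\qquad\text{for all }G\in\cU\text{ and all large }n.$$
By Lemma \ref{lem:upper}, we can shrink $\cU$ so that $V_D\leq V_D(F_0)+\zeta/3$ on it. Apply
Lemmas \ref{lem:lower} and \ref{lem:outer} to the estimator $\hat F_n-Y_n$ and use (\ref{pyth}).
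This gives a probability measure $\Lambda$ on $\cU$ with
$$\liminf_{n\to\infty}\int nR_n(\hat F_n,G)\,d\Lambda(G)\geq V_D(F_0)+2\zeta/3.$$
On the other hand, the integrand is bounded by $L$ for $n\geq L$. By assumption, its upper limit is
at most $V_{D_G}(G)\leq V_D(G)\leq V_D(F_0)+\zeta/3$. This contradicts Fatou's lemma.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abdous, B. (1993) Note on the minimum mean integrated squared error of kernel estimates of a
distribution function and its derivatives. \emph{Comm. Statist. Theory Methods}, 22, 603--609.
\item Agarwal, R., Chen, Z. and Sarma, S.V. (2015) Nonparametric estimation of band-limited
probability density functions. arXiv:1503.06236.
\item Avramidis, A.N. and Wilson, J.R. (1993) A splitting scheme for control variates.
\emph{Oper. Res. Lett.}, 14, 187--198.
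\item Azzalini, A. (1981) A note on the estimation of a distribution function and quantiles by a
kernel method. \emph{Biometrika}, 68, 326--328.
\item Berg, A. and Politis, D.N. (2009) CDF and survival function estimation with infinite-order
kernels. \emph{Electron. J. Stat.}, 3, 1436--1454.
\item Brown, L.D. and Low, M.G. (1996) A constrained risk inequality with applications to
nonparametric functional estimation. \emph{Ann. Statist.}, 24, 2524--2535.
\item Carrasco, M. and Florens, J.-P. (2000) Generalization of GMM to a continuum of moment
conditions. \emph{Econometric Theory}, 16, 797--834.
\item Chac\'on, J.E., Monfort, P. and Tenreiro, C. (2014) Fourier methods for smooth distribution
function estimation. \emph{Statist. Probab. Lett.}, 84, 223--230. Numbering of results as in
arXiv:1305.2476.
\item Chac\'on, J.E., Montanero, J., Nogales, A.G. and P\'erez, P. (2007) On the existence and
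limit behavior of the optimal bandwidth for kernel density estimation. \emph{Statist. Sinica}, 17,
289--300.
\item Chiu, S.-T. (1991) Bandwidth selection for kernel density estimation. \emph{Ann. Statist.},
19, 1883--1905.
\item Davis, K.B. (1977) Mean integrated square error properties of density estimates.
\emph{Ann. Statist.}, 5, 530--535.
\item Dym, H. and McKean, H.P. (1976) \emph{Gaussian Processes, Function Theory, and the Inverse
Spectral Problem}. Academic Press, New York.
\item Gill, R.D. and Levit, B.Y. (1995) Applications of the van Trees inequality: a Bayesian
Cram\'er--Rao bound. \emph{Bernoulli}, 1, 59--79.
\item Glad, I.K., Hjort, N.L. and Ushakov, N.G. (2007) Density estimation using the sinc kernel.
Preprint, available as arXiv:2605.07967.
\item Ibragimov, I.A. and Khasminskii, R.Z. (1982) Estimation of distribution density belonging to
a class of entire functions. \emph{Theory Probab. Appl.}, 27, 551--562.
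\item Jones, M.C. (1990) The performance of kernel density functions in kernel distribution
function estimation. \emph{Statist. Probab. Lett.}, 9, 129--132.
\item Koshevnik, Yu.A. and Levit, B.Ya. (1976) On a non-parametric analogue of the information
matrix. \emph{Theory Probab. Appl.}, 21, 738--753.
\item Nadaraya, E.A. (1964) Some new estimates for distribution functions. \emph{Theory Probab.
Appl.}, 9, 497--500.
\item Politis, D.N. (2003) Adaptive bandwidth choice. \emph{J. Nonparametr. Stat.}, 15, 517--533.
\item Portier, F. and Segers, J. (2019) Monte Carlo integration with a growing number of control
variates. \emph{J. Appl. Probab.}, 56, 1168--1186.
\item Qin, J. and Lawless, J. (1994) Empirical likelihood and general estimating equations.
\emph{Ann. Statist.}, 22, 300--325.
\item Tenreiro, C. (2006) Asymptotic behaviour of multistage plug-in bandwidth selections for
kernel distribution function estimators. \emph{J. Nonparametr. Stat.}, 18, 101--116.
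\item Tiago de Oliveira, J. (1963) Estat\'istica de densidades: resultados assint\'oticos.
\emph{Rev. Fac. Ci\^enc. Lisboa}, 9, 111--206.
\item Watson, G.S. and Leadbetter, M.R. (1963) On the estimation of the probability density, I.
\emph{Ann. Math. Statist.}, 34, 480--491.
\item Watson, G.S. and Leadbetter, M.R. (1964) Hazard analysis II. \emph{Sankhy\=a Ser. A}, 26,
101--116.
\end{list}}

\end{document}
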